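# Four Phases of a Neuron at Finite Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the form of the Parisi order parameter of a neuron with spherical couplings and the error counting potential. Above a universal temperature, for every load and every margin, it is of one of four types, two of them with full replica symmetry breaking. All four occur, and we locate their boundaries as the temperature grows. At large load we prove full replica symmetry breaking at every temperature. For margins beyond an algebraic threshold $\kappa_1\simeq2.04$ it coexists with a gap that stays open as $T\to0$.

---

A threshold unit asked to memorize too many random patterns behaves like a spin glass. Györgyi and Reimann [1] expressed its free energy through a variational problem of Parisi type. In the limit of infinite temperature and load they solved that problem numerically and found four phases. They expected similar phases at some finite temperatures, and only one symmetry broken phase in the ground state. In this Letter we prove the first expectation, on a temperature range independent of load and margin. We also show that the second fails at large margins.

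The neuron has couplings $\mathbf J\in\mathbb R^N$ with $|\mathbf J|=\sqrt N$. It is given $M=\lfloor\alpha N\rfloor$ independent standard Gaussian inputs $\mathbf S^\mu$ and independent signs $\xi^\mu$. The local stabilities are $\Delta^\mu=\xi^\mu\,\mathbf J\cdot\mathbf S^\mu/\sqrt N$. Errors are counted by $V(y)=\mathbf 1\{y<\kappa\}$, where $\kappa\in\mathbb R$ is the margin. With $\sigma_N$ the uniform probability measure on the sphere and $\beta=1/T$, set

$$Z=\int e^{-\beta\sum_\mu V(\Delta^\mu)}\,d\sigma_N(\mathbf J),\qquad f=-\lim_{N\to\infty}\frac{\mathbb E\ln Z}{N\beta},\qquad \gamma=\alpha\beta^2. \tag{1}$$

The model goes back to Gardner and Derrida [2]. Replica calculations show that beyond capacity its replica symmetric (RS) ground state is unstable, as are those with finitely many steps of replica symmetry breaking (RSB) [3]. The continuous solution of [1] was developed in [4], where a change of behavior near $|\kappa|=2$ is reported in the high temperature limit. Similar phases are predicted for hard constraints with negative margin [5,6]. On the rigorous side, Gardner's formula for nonnegative margins was proved in [7]. The variational formula itself was recently proved for bounded continuous potentials [8]; see [9] for related work. Gap and force laws at jamming, for a quadratic penalty and margin $-1$, are obtained in [10]. To our knowledge, the optimizers of the formula for (1) have not been classified over all loads at any finite temperature.

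For spherical spin glasses such classifications follow from a rule of signs, due to Talagrand [11] and to Jagannath and Tobasco [12]. It involves a fixed function computed from the covariance. For the neuron the corresponding function depends on the unknown order parameter and jumps at its atoms. Our main steps are a rule of signs that allows for this, and estimates that remain uniform as the overlap tends to $1$ and the margin to infinity.

Let $x(q)$ be a distribution function on $[0,1]$, let $\Sigma$ be the support of $dx$, and put $q_0=\min\Sigma$. Throughout, $t=1-q$ and $U=1-V$. Define

$$D(q)=\int_q^1x,\qquad S[x]=\frac12\int_0^1\Big(\frac1D-\frac1t\Big)dq,$$

$$u(q,y)=\sup_v\mathbb E\Big[U\Big(y+B_1-B_q+\beta\!\int_q^1\!xv\Big)-\frac\beta2\int_q^1\!xv^2\Big]. \tag{2}$$

Here $B$ is a Brownian motion and $v$ ranges over progressively measurable controls of finite expected cost. Put $\mathcal P[x]=\alpha\beta\,u(0,0)+S[x]$. Theorem 1.1 of [8] states that for any bounded continuous $U$,

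$$N^{-1}\,\mathbb E\ln\int e^{\beta\sum_\mu U(\Delta^\mu)}d\sigma_N\longrightarrow\inf_x\mathcal P[x].$$

Lemma 1 below extends this to our step function:

$$f=\alpha-\beta^{-1}\min_x\mathcal P[x]. \tag{3}$$

This is the formula of [1], whose field $f(q,y)$ is $1-u$. We call any minimizer an *order parameter*. When $\Sigma=\{q_0\}\cup[q_1,q_2]$ we use the names of [1]:

| RS | 1-RSB | SG-I | SG-IV |
|---|---|---|---|
| $q_0=q_1=q_2$ | $q_0<q_1=q_2$ | $q_0=q_1<q_2$ | $q_0<q_1<q_2$ |

**Theorem 1.** *There is a universal $\beta_0>0$ such that, for all $0<\beta\le\beta_0$, $\alpha>0$ and $\kappa\in\mathbb R$, every order parameter has*

$$\Sigma=\{q_0\}\cup[q_1,q_2],\qquad 0<q_0\le q_1\le q_2<1.$$

*On $(q_1,q_2)$ the measure $dx$ has a continuous positive density. At each such $\beta$ all four phases occur.*

The polynomial

$$r(q)=4q^6-12q^5+7q^4+12q^3+2q^2-1 \tag{4}$$

is increasing on $[0,1]$, with root $\hat q\simeq0.3786$. Define $\kappa_1\simeq2.04$ by $\kappa_1^2=(1-2\hat q^2)(1+\hat q)/[\hat q(1-\hat q)]$.

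**Theorem 2.** *For every $\kappa$ there is $\varepsilon_0>0$ with the following property. For $0<\varepsilon<\varepsilon_0$ there is $C=C(\kappa,\varepsilon)$ such that, whenever $\alpha\ge C$ and $\gamma\ge C$, every order parameter has*

$$\Sigma\cap[0,1-\varepsilon]=\{q_0\}\cup[q_1,1-\varepsilon],\qquad q_0\le q_1\le1-\varepsilon_0 .$$

*If $0<|\kappa|<\kappa_1$, then $q_1=q_0$. If $|\kappa|>\kappa_1$, then $q_1-q_0\ge\varepsilon_0$ and $\varepsilon_0\le\sqrt\alpha\,\beta x(q_0)\le1/\varepsilon_0$.*

There is no upper bound on $\beta$ in Theorem 2.

**Theorem 3.** *For every $\kappa$ there are $0<\gamma_1\le\gamma_2<\infty$, equal exactly when $|\kappa|\le\kappa_1$, such that for each $\varepsilon>0$ and all $\beta\le\beta(\kappa,\varepsilon)$ every order parameter is*

- *RS if $\gamma\le\gamma_1-\varepsilon$;*
- *1-RSB if $\gamma_1+\varepsilon\le\gamma\le\gamma_2-\varepsilon$;*
- *SG-I or SG-IV if $\gamma\ge\gamma_2+\varepsilon$. It is then SG-I for $0<|\kappa|<\kappa_1$ and SG-IV for $|\kappa|>\kappa_1$.*

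We begin with the field $u$. Write a dot for $\partial_q$, $u_j$ for $\partial_y^ju$, and $\varphi_t$ for the centered Gaussian density of variance $t$. At $\beta=0$ the field is $u^0(q,y)=\int_{-\infty}^{y-\kappa}\varphi_t$. Let

$$dY_q=\beta x\,u_1(q,Y_q)\,dq+dB_q,\qquad Y_0=0.$$

The density of $Y_q$ is the field $P(q,y)$ of [1]. Brackets $\langle\cdot\rangle$ denote expectation at $(q,Y_q)$, and $A_j(q)=\langle u_j^2\rangle$.

**Lemma 1.** *For $q<1$, $u$ is smooth in $y$ and solves*

$$\dot u+\tfrac12u_2+\tfrac12\beta x\,u_1^2=0. \tag{5}$$

*(a) $0\le u_1\le t^{-1/2}$ and $u^0(q,y)\le u(q,y)\le u^0\big(q,y+\sqrt{2\beta D(q)}\big)$.*

*(b) For $q\le\bar q<1$, $|u_j|$ is bounded in terms of $j$, $\bar q$ and an upper bound for $\beta D(0)$.*

*(c) $|\ln(P(q,y)/\varphi_q(y))|\le\beta x(q)$. Also $A_1(0)>0$ and $\int_0^1A_1\le1$.*

*(d) Formula (3) holds, and the minimum is attained.*

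*Proof.* First replace $U$ by a smooth nondecreasing $U_\eta$ with $U(y-\eta)\le U_\eta(y)\le U(y)$. Then (2) is the solution of (5), has bounded derivatives, and is continuous in $x\in L^1$. This is the standard control representation [13], obtained from the Cole–Hopf transformation for step functions $x$ and by approximation in general.

Along $Y$, started anywhere, $u_1\ge0$ is a martingale and $du=u_1dB+\frac12\beta xu_1^2dq$. Since $0\le u\le1$, Itô's formula for $u^2$ gives $\mathbb E\int u_1^2\,dq\le1$. Hence $u_1\le t^{-1/2}$. We also have $\beta x\le\beta D(0)/t$. Away from $q=1$, therefore, $u_1$ solves a heat equation with bounded drift $\beta xu_1$. Duhamel's formula and Gronwall's lemma, applied to successive derivatives, give (b).

By Girsanov's theorem and (5), the logarithm of the density of $Y|_{[0,q]}$ relative to Wiener measure is

$$\beta\int_0^qx(s)\,du(s,Y_s)=\beta\int_{[0,q]}\big[u(q,Y_q)-u(s,Y_s)\big]\,dx(s).$$

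Its modulus is at most $\beta x(q)$.

Since $U_\eta\le U\le U_\eta(\cdot+\eta)$, the fields for $U$, $U_\eta$ and $U_\eta(\cdot+\eta)$ differ by at most $\eta t^{-1/2}$, uniformly in $x$. So the preceding bounds pass to the step function, and (3) follows from [8] by monotonicity in $U$. The minimum is attained by Helly's theorem, continuity of $u(0,0)$, and Fatou's lemma for $S$.

The control $v=0$ gives $u\ge u^0$. By Cauchy–Schwarz, a displacement exceeding $\sqrt{2\beta D(q)}$ in (2) costs more than $1$. This gives the upper bound in (a). Finally $u_1(0,0)=\langle u_1\rangle>0$, because $u(q,\cdot)$ is not constant. ∎

The stationarity conditions involve

$$F(q)=\int_0^qD^{-2}-\gamma A_1(q),\qquad G(q)=\int_0^qF. \tag{6}$$

Call $x$ *stationary* if $\Sigma$ is a compact subset of $[0,1)$ consisting of minimum points of $G$. Minimum points are always global ones on $[0,1)$. The definition also makes sense at $\beta=0$ with $\gamma>0$ fixed.

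**Lemma 2.** *Every order parameter is stationary.*

*Proof.* Let a tilde mark the quantities belonging to a second function $\tilde x$. For smooth terminal data, subtracting the two equations (5) and applying Itô's formula gives

$$\tilde u(0,0)-u(0,0)=\frac\beta2\,\mathbb E\int_0^1\big[(\tilde x-x)u_1^2-\tilde x(\tilde u_1-u_1)^2\big](q,\tilde Y_q)\,dq. \tag{7}$$

As in [12, Lemma 4.1], take $\tilde x=x$ below $\bar q\ge1/2$ and $\tilde x=1$ above. For $q\ge1/2$, Lemma 1 and $\int u_1\,dy\le1$ give $\mathbb E\,u_1^2(q,\tilde Y_q)\le e^\beta t^{-1/2}$. In the entropy term use $D,\tilde D\le t$. Removing the smoothing, we get

$$\mathcal P[\tilde x]-\mathcal P[x]\le\frac12\int_{\bar q}^1(1-x)\Big(\gamma e^\beta t^{-1/2}-\frac qt\Big)dq.$$

For $\bar q$ near $1$ this forces $x=1$ on $[\bar q,1]$.

Now vary $x$ to $x+\theta(\hat x-x)$, where $d\hat x$ is a unit mass at a point of $[0,1)$. Nothing changes near $q=1$, so (7) applies to the step function, and $\tilde u_1-u_1=O(\theta)$ by Gronwall's lemma. The derivative of $\mathcal P$ at $\theta=0$ is

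$$-\tfrac12\int(\hat x-x)F\,dq=\tfrac12\int G\,d(\hat x-x).$$

It is nonnegative for every $\hat x$, which proves the claim. ∎

Since $F(0)<0$, the origin is not a minimum point. At every minimum point $p$ we thus have $F(p)=0$ and $\dot F(p)\ge0$. As $D\le t$, and $D$ is constant on $[0,q_0]$,

$$\frac p{1-p}\le\gamma A_1(p),\qquad D(0)^{-2}=\frac{\gamma A_1(q_0)}{q_0}. \tag{8}$$

We turn to the stability function $\dot F=D^{-2}-\gamma A_2$. Put $K_1=\langle u_2^3\rangle$, $K_2=\langle u_2u_3^2\rangle$ and $K_3=\langle u_2^4\rangle$. Differentiating (5) and using Itô's formula, as for Ising spin glasses [14], gives

$$\dot A_1=A_2,\quad \dot A_2=A_3-2\beta xK_1,\quad \dot A_3=A_4-6\beta xK_2,\quad \dot K_1=3K_2-3\beta xK_3. \tag{9}$$

Consider an interval on which $A_2>0$ and $b:=1/D+\beta K_1/A_2>0$. The function $\ell=-\ln D-\frac12\ln(\gamma A_2)$ has the sign of $\dot F$. Its right derivative is

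$$\dot\ell=\frac xD-\rho=b\,(x-X),\qquad \rho=\frac{\dot A_2}{2A_2},\qquad X=\frac{A_3D}{2A_2+2\beta DK_1}. \tag{10}$$

The relation $x=X$ is the replica expression for a curved segment [4,5]. Define

$$Q(q,m)=\frac{3(A_3-2mK_1)^2-2A_2(A_4-12mK_2+6m^2K_3)}{4A_2^2},\qquad H(q)=Q(q,\beta X(q)). \tag{11}$$

By (9) and the identity $x^2/D^2=\rho^2+(x/D+\rho)\dot\ell$, we have, as measures,

$$d\dot\ell=b\,dx+\big[Q(q,\beta x)+(x/D+\rho)\dot\ell\big]dq.$$

The difference $Q(q,\beta x)-H$ is a locally bounded multiple of $x-X$, hence of $\dot\ell$. So there is a positive continuous integrating factor $k$ for which $\psi=k\dot\ell$ obeys

$$d\psi=k\,(b\,dx+H\,dq). \tag{12}$$

The reason for evaluating $Q$ at $\beta X$ is that $H$ is then locally Lipschitz, even at atoms of $dx$.

**Lemma 3.** *Let $x$ be stationary and $0<q_-<\bar q\le1$. Assume that*

1. *$\dot F>0$ on $[0,q_-]$;*
2. *$A_2>0$ and $b>0$ on $[q_-,\bar q)$;*
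3. *for some $q_*\in[q_-,\bar q]$, $H>0$ on $(q_-,q_*)$ and $H<0$ on $(q_*,\bar q)$.*

*Then $\Sigma\cap[0,\bar q)$ has at most one gap, and that gap starts at $q_0$. If $q_*=q_-$ there is no gap. Every open interval contained in $\Sigma\cap[0,\bar q)$ lies in $(q_*,\bar q)$, and there $dx=-(H/b)\,dq$.*

*Proof.* On an open interval in $\Sigma$ we have $\dot F=0$. It therefore lies above $q_-$, and $\psi=0$ on it. The last assertion follows from (12).

Let $(a,a')$ be a gap with endpoints in $\Sigma\cap[0,\bar q)$. The function $G$ is not constant on it, since otherwise (12) would give $H=0$ there. Both endpoints minimize $G$, so $F$ vanishes at them and takes a positive and later a negative value in between. Thus $\dot F$ has signs $+,-,+$ at some points $a_1<a_2<a_3$ of the gap. By assumption 1 we may take $a_1\ge q_-$. Consequently

$$\psi(c_1)<0<\psi(c_2)\qquad\text{for some } a_1<c_1<c_2<a_3.$$

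By (12), $\psi$ decreases on the part of the gap above $q_*$. Hence $c_1<q_*$, which is impossible if $q_*=q_-$.

On $[q_-,q_*)$ the function $\psi$ increases, whatever $dx$ is. So $\psi<0$ on $[q_-,c_1]$, and $\ell\ge\ell(a_1)>0$ on $[q_-,a_1]$. It follows that $\dot F>0$ on $[0,a_1]$. Then $a$ is the first zero of $F$, that is, $a=q_0$. ∎

At $\beta=0$ the functions $A_j$ are independent of $x$. They equal the derivatives $W^{(j)}$ of the covariance function $W$ of [1], and they are positive for $q>0$. A Gaussian integral gives

$$\dot W=\frac{e^{-\kappa^2/(1+q)}}{2\pi\sqrt{1-q^2}},\qquad \vartheta(q):=\frac{q\ddot W}{\dot W}=\frac{q^2}{1-q^2}+\frac{\kappa^2q}{(1+q)^2}. \tag{13}$$

The function $\vartheta$ increases from $0$ to $\infty$. From now on define $q_-$ and $q_A$ by $\vartheta(q_-)=1/2$ and $\vartheta(q_A)=1$. The ratio $\dot W(q)/q$ decreases up to $q_A$, where it attains its minimum $\ddot W(q_A)$.

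At $\beta=0$, $H$ reduces to $H_0=\ddot h/h$ with $h=(\gamma\ddot W)^{-1/2}$. Introduce

$$s=\frac{1-q}{1+q},\qquad z=\kappa^2s,\qquad \chi=1-s+z(1+s).$$

Then $\dot W\propto(s^{-1/2}+s^{1/2})e^{-z/2}$ and $\vartheta=(1-s)\chi/(4s)$. Now $-2H_0$ is the Schwarzian derivative of $\dot W$, and $q\mapsto s$ is a Möbius map. Differentiating in $s$ yields

$$\begin{aligned}H_0&=-\frac{\Pi}{4(1-q^2)^2\chi^2},\\ \Pi&=3-18s+3s^2+12z(1+4s-s^2)-6z^2(1-s)^2-4z^3(1-s^2)-z^4(1+s)^2.\end{aligned} \tag{14}$$

**Lemma 4.** *For fixed $\kappa$ and $q\ge q_-$,*

$$\Big(s\frac d{ds}-2\Big)\Pi\le-\frac34. \tag{15}$$

*There is $q_W\in[q_-,1)$ with $H_0>0$ on $(q_-,q_W)$ and $H_0<0$ on $(q_W,1)$. We have $q_W<q_A$ for $0<|\kappa|<\kappa_1$, $q_W=q_A$ for $|\kappa|\in\{0,\kappa_1\}$, and $q_W>q_A$ for $|\kappa|>\kappa_1$.*

*Proof.* The left side of (15) equals

$$(18s-6-12z)-4z(3s^2-3sz+z^2)-2z^2\big[z^2(1+3s+2s^2)+6s^2(1-z)\big].$$

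The middle quadratic form is nonnegative. The square bracket is at least $6s^2(z^2-z+1)\ge0$. The first term is at most $-3/2$ if $s\le1/4$. If $s\ge1/4$, then $\vartheta\ge1/2$ gives $z\ge4s-1-s^2$, so the first term is at most $6-30s+12s^2\le-3/4$.

Thus $\Pi/s^2$ is strictly increasing in $q$. Since $\Pi\to3$ as $q\to1$, the point $q_W$ exists. At $q=q_A$ one has $z=(1-2q^2)/q$, and substitution gives

$$\Pi=\frac{4z\,r(q)}{q^3(1+q)^2}.$$

As $|\kappa|$ grows from $0$ to $\infty$, $q_A$ decreases from $1/\sqrt2$ to $0$. It equals $\hat q$ at $|\kappa|=\kappa_1$. ∎

To reach finite temperatures we compare $u$ with $u^0$ in a scale invariant norm, in the manner of Kato [15]. The Gaussian tail has to be kept exactly, since the estimates must hold for all $\kappa$. Until the end of the next two proofs, all constants are universal.

**Lemma 5.** *For $\beta$ below a universal constant and every $x$, one has $u_1=\varphi_t(y-\kappa)\,g$ with*

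$$\|g-1\|\le C\beta,\qquad\text{where }\ \|g\|=\max_{0\le j\le4}\ \sup_{t,y}\ t^{j/2}|\partial_y^jg|. \tag{16}$$

*Proof.* Translate so that $\kappa=0$, and use $t$ as time. Duhamel's equation for $u_1$ is

$$u_1=\varphi_t+\frac\beta2\int_0^tx(1-\sigma)\;\varphi'_{t-\sigma}*u_1(\sigma)^2\,d\sigma.$$

Put $\tau=t-\sigma/2$, $c=\sigma/(4t\tau)$ and $\varsigma^2=\sigma(t-\sigma)/(2\tau)$, and let $\zeta$ be standard Gaussian. Using $\varphi_\sigma^2=\varphi_{\sigma/2}/(2\sqrt{\pi\sigma})$ and completing the square, we get $g=1+\beta\mathcal B(g,g)$, where

$$\mathcal B(g,\tilde g)=-\int_0^t\frac{x(1-\sigma)}{4\sqrt{\pi\sigma}}\sqrt{\frac t\tau}\;e^{-cy^2}\,\mathbb E\Big[\Big(\frac y\tau-\frac{\varsigma\zeta}{t-\sigma}\Big)(g\tilde g)\Big(\sigma,\frac{\sigma y}{2\tau}+\varsigma\zeta\Big)\Big]d\sigma.$$

Here $t/2\le\tau\le t$, $\sigma/(4t^2)\le c\le1/(2t)$ and $\varsigma/(t-\sigma)\le(t-\sigma)^{-1/2}$. Without derivatives, the two terms are controlled by

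$$\int_0^\infty\frac{|y|}{t\sqrt\sigma}\,e^{-\sigma y^2/(4t^2)}d\sigma\le2\sqrt\pi,\qquad\int_0^t\frac{d\sigma}{\sqrt{\sigma(t-\sigma)}}=\pi.$$

A $y$-derivative falling on $g\tilde g$ costs $\sigma^{1/2}/(2\tau)\le t^{-1/2}$. For $j\ge1$, the $j$th derivatives of $e^{-cy^2}$ and $ye^{-cy^2}$ are $O(t^{-j/2})$ and $O(t^{(1-j)/2})$, respectively. Hence $\|\mathcal B(g,\tilde g)\|\le C\|g\|\|\tilde g\|$. For small $\beta$ the contraction principle gives a solution satisfying (16). This used only $0\le x\le1$.

To identify the solution, replace $x$ by $0$ on $[1-\eta,1]$, and call the resulting field $u^\eta$. It equals $u^0$ for $t\le\eta$. For $t>\eta$, $u_1^\eta$ is the unique bounded solution of Duhamel's equation, so it satisfies (16). The Cauchy–Schwarz argument of Lemma 1 gives $u^\eta\le u\le u^\eta(q,y+\sqrt{2\beta\eta})$. Let $\eta\to0$, using the derivative bounds of Lemma 1(b), whose proof also applies to $u^\eta$. ∎

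*Proof of the classification in Theorem 1.* We check the assumptions of Lemma 3 with $\bar q=1$. Put $\omega=\kappa^2+1/t$ and $\zeta=(y-\kappa)/\sqrt t$. By (16), for $1\le j\le5$,

$$|u_j^0|+\beta^{-1}|u_j-u_j^0|\le Ct^{-j/2}(1+|\zeta|)^{j-1}e^{-\zeta^2/2}.$$

The measure $\varphi_t(y-\kappa)^2\varphi_q(y)\,dy$ has mass $\dot W$. After normalization it makes $\zeta$ Gaussian with mean $-\kappa\sqrt t/(1+q)$ and variance $q/(1+q)$. Together with Lemma 1(c), this gives

$$A_j=W^{(j)}+O(\beta\omega^{j-1}\dot W),\qquad W^{(j)}=O(\omega^{j-1}\dot W),\qquad \langle u_{j_1}\cdots u_{j_n}\rangle=O(t^{1-J}\dot W). \tag{17}$$

The last estimate is for $n\ge3$, $j_i\le5$ and $\sum j_i=2J$, with $n$ bounded. There the third Gaussian factor absorbs all powers of $\zeta$.

For $q\ge q_-$, (13) gives $\ddot W/\dot W\ge\max\{1/2,(\omega-1)/4\}\ge\omega/6$. So $A_2$ is comparable to $\omega\dot W$, and $\beta K_1/A_2=O(\beta/t)$. Since $D\le t$, we get $b\ge1/(2D)$, which is assumption 2. We also get $X=O(\omega t)$. Inserting (17) into (11) yields

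$$H=H_0+O(\beta\omega^2).$$

Set $\tilde\Pi=-4(1-q^2)^2\chi^2H$. As $t\omega\le1+2z$, we have $\tilde\Pi=\Pi+O(\beta(1+z)^4)$. Where $z\ge5$,

$$\Pi\le3+48z-z^4\le-z^4/2,$$

so $H>0$ there. This region is an initial segment of $[q_-,1)$, possibly empty.

Where $z\le5$, $\omega$ is comparable to $1/t$. By Itô's formula, differentiating an average of $n$ factors $u_j$ raises its total order by two. It produces averages of $n$ factors, and $\beta x$ times averages of $n+1$ factors. Thus (17) gives $\dot A_j=W^{(j+1)}+O(\beta t^{-j}\dot W)$ for $j\le4$, and each $\dot K_i$ obeys the bound for $K_i$ multiplied by $1/t$. Since $D\le t$ and $|\dot D|\le1$, we have $X=O(1)$ and $\dot X=O(1/t)$. Therefore $\dot H=\dot H_0+O(\beta t^{-3})$ almost everywhere. By (15),

$$\Big(s\frac d{ds}-2\Big)\tilde\Pi\le-\frac34+O(\beta)<0.$$

So $\tilde\Pi/s^2$ is strictly increasing in $q$ on this region. This proves assumption 3.

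For assumption 1, (8) and (17) give, on $[0,q_-]$,

$$D^{-2}\ge\frac{\gamma A_1(q_0)}{q_0}\ge(1-C\beta)\,\gamma\ddot W(q_A),\qquad A_2\le(1+C\beta)\,\ddot W(q_-). \tag{18}$$

Integrating $\frac d{dq}(q\ddot W-\dot W)=qW^{(3)}$ from $q_-$ to $q_A$ gives

$$\tfrac12\dot W(q_-)\le q_A\big[\ddot W(q_A)-\ddot W(q_-)\big].$$

Both terms of $\vartheta(q_A)$ are at most $1$, so $q_A\ddot W(q_A)=\dot W(q_A)\le\sqrt2e^2\,\dot W(0)\le11\dot W(q_-)$. Hence $\ddot W(q_-)\le\frac{21}{22}\ddot W(q_A)$, and $\dot F>0$ on $[0,q_-]$ for small $\beta$. Lemma 3 now gives the form of $\Sigma$ and the density. ∎

That all four phases occur follows from Theorem 3 at $\kappa=1$ and $\kappa=3$, after decreasing $\beta_0$.

At low temperature the small parameter is $\beta D(0)$. From here on $\kappa$ is fixed and constants may depend on it.

**Lemma 6.** *Consider a sequence of order parameters with $\beta D(0)\to0$. Then $A_j\to W^{(j)}$ locally uniformly on $[0,1)$, and $\limsup q_0\le q_A$. For each $\bar q\in(q_W,1)$, Lemma 3 eventually applies, with $q_*\to q_W$. If $0<|\kappa|<\kappa_1$, then eventually $\Sigma\cap[0,\bar q)$ has no gap.*

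*Proof.* By Lemma 1(a,b) and interpolation, $u_j\to u_j^0$ uniformly for $q\le\bar q$. Also $\beta x\le\beta D(0)/t\to0$, so the averages converge by Lemma 1(c). On $[q_-,\bar q]$ we have $bD\to1$. By (10), $\beta X$ and its derivative tend to zero. Hence $H\to H_0$ in Lipschitz norm, and (15) gives assumption 3 with $q_*\to q_W$.

The function $A_1$ is nondecreasing and $\dot W(q)\to\infty$ as $q\to1$. So $\liminf A_1(q_0)/q_0\ge\ddot W(q_A)$. As in (18), for each fixed $q'<q_A$ we eventually have $\dot F>0$ on $[0,q']$. This gives assumption 1. If $q_W<q_A$, use Lemma 3 with a point of $(q_W,q_A)$ in place of both $q_-$ and $q_*$. It shows that there is no gap.

Finally, $G(q_0)\le G(0)$ and (8) give $q_0A_1(q_0)\le2\int_0^1A_1\le2$. So $q_0$ stays away from $1$. The condition $\dot F(q_0)\ge0$ reads $q_0A_2(q_0)\le A_1(q_0)$, whence $\limsup q_0\le q_A$. ∎

*Proof of Theorem 2.* Take any sequence of order parameters with $\alpha,\gamma\to\infty$. We first show that $\beta D(0)\to0$. Suppose that $\beta D(0)\ge\delta>0$ along a subsequence, so that $\beta\ge\delta$. A constant control in (2) produces a displacement $d$ at cost at most $d^2/(2\delta)$. Choosing $d$ small gives $u(0,0)\ge u^0(0,0)+c$, with $c=c(\delta,\kappa)>0$.

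Compare this with $\tilde x=\mathbf 1\{q\ge1-\eta/\beta\}$, where $\eta<\min(\delta,c^2)$. It has $S[\tilde x]\le\beta/(2\eta)$, and $\tilde u(0,0)\le u^0(0,0)+\sqrt\eta$ by Lemma 1(a). Minimality gives $\alpha c\le\alpha\sqrt\eta+1/(2\eta)$, which is false for large $\alpha$.

Thus Lemma 6 applies. By (8), $D(0)\le C\gamma^{-1/2}$, and so $\max\Sigma\ge1-D(0)\to1$.

Next we exclude gaps $(a,a')$ with $a\le\bar a<1$ and $a'\to1$. On such a gap $D$ is affine, so

$$\int_a^qD^{-2}=\frac{q-a}{D(a)D(q)}.$$

Since $F(a)=F(a')=0$ and $A_1(a')-A_1(a)\to\infty$, we get $\gamma D(a)D(a')\to0$. Hence

$$\gamma D(a)D(q)\le o(1)+C(a'-q)\qquad\text{on the gap}.$$

But $G(a)=G(a')$ implies

$$\int_a^{a'}\frac{q-a}{\gamma D(a)D(q)}\,dq\le\int_a^{a'}A_1\le1,$$

while the left side diverges. This is a contradiction.

We have shown that $q_0$ stays away from $1$, that $\max\Sigma\to1$, and that there are no such gaps. So for each $\bar a<1$ there is $\bar q<1$ such that $\Sigma$ meets $(\bar a,\bar q)$ whenever $\alpha$ and $\gamma$ are large enough. Apply this with one fixed $\bar a>q_A$ to choose $\varepsilon_0$, and then with $\bar a=1-\varepsilon$. Lemmas 3 and 6 give the stated form of $\Sigma$, and $q_1=q_0$ if $0<|\kappa|<\kappa_1$.

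If $|\kappa|>\kappa_1$, they give $\liminf(q_1-q_0)\ge q_W-q_A>0$. Also $x(q_0)\le D(0)/(1-q_0)\le C\gamma^{-1/2}$. Suppose $\sqrt\gamma\,x(q_0)\to0$ along a subsequence. Since $\dot F(q_1)=0$, we would have

$$\dot F(q)/\gamma=\ddot W(q_1)-\ddot W(q)+o(1)\qquad\text{on }[q_0,q_1].$$

This contradicts $F(q_0)=F(q_1)$. As $\sqrt\gamma=\sqrt\alpha\,\beta$, decreasing $\varepsilon_0$ completes the proof. ∎

On the curved segment $\beta D=(\alpha A_2)^{-1/2}$. By Lemma 3, the slope of $\beta x$ there is $-(\alpha\ddot W)^{-1/2}(H_0+o(1))$, uniformly in $\beta$. So for $|\kappa|>\kappa_1$ and fixed large $\alpha$, every limit of $\beta x(q)$ as $T\to0$ has a plateau of positive height and, beyond it, a strictly increasing segment. The ground state order parameter is therefore not of type SG-I there, contrary to the expectation in [1].

*Proof of Theorem 3.* It suffices to consider sequences of order parameters $x_n$ with $\beta_n\to0$ and $\gamma_n\to\gamma\in[0,\infty]$. The case $\gamma=\infty$ follows from Theorem 2 and the classification in Theorem 1.

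If $\gamma<\infty$, then (8) and (17) confine all minimum points of $G_n$ to a fixed compact subset of $[0,1)$. If $\gamma=0$, they tend to $0$ while $\dot F_n>0$ on $[0,1/2]$, so $x_n$ is RS.

Let $0<\gamma<\infty$. Along a subsequence $x_n$ converges weakly, and $G_n$ converges locally in $C^2$. The limit is stationary at $\beta=0$. It is unique, because two such functions satisfy

$$0\ge\int(G-\tilde G)\,d(x-\tilde x)=-\int(D-\tilde D)(D^{-2}-\tilde D^{-2})\,dq\ge0.$$

Call it $x_\gamma$. The same compactness shows that it is continuous in $\gamma$.

At $\beta=0$, a unit mass at $a$ is stationary exactly when $a\le q_A$, $\gamma=a/[(1-a)^2\dot W(a)]$, and

$$\frac a{\dot W(a)}\int_0^\tau(\tau-\sigma)\,\ddot W\big(a+\sigma(1-a)\big)\,d\sigma\le-\ln(1-\tau)-\tau\qquad(0<\tau<1). \tag{19}$$

The first two conditions express $\dot F(a)\ge0$ and $F(a)=0$, and they imply $F<0$ below $a$. Condition (19) is $G(a+\tau(1-a))\ge G(a)$. It holds for small $a$, because $\ddot W=O(t^{-2})$. Both $\gamma$ and the left side of (19) increase strictly with $a\in(0,q_A]$.

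So $x_\gamma$ is RS precisely on an interval $(0,\gamma_1]$. For $\gamma<\gamma_1$, the point $a$ is the only minimum point and $\dot F(a)>0$. Then $G_n$ eventually has only one minimum point, and $x_n$ is RS. For $\gamma>\gamma_1$, $x_n$ is eventually not RS.

Call a minimum point $p$ of $G$ *marginal* if $p\ge q_W$ and $\dot F(p)=0$. Let $\mathcal M$ be the closed set of those $\gamma$ for which $x_\gamma$ has a marginal point. If infinitely many $x_n$ have an interval in their support, then $\gamma\in\mathcal M$ by Lemma 6. Hence $\mathcal M$ is nonempty by Theorem 2. Put $\gamma_2=\min\mathcal M\ge\gamma_1$. For $\gamma_1<\gamma<\gamma_2$, the classification in Theorem 1 leaves only 1-RSB for $x_n$.

Let $p$ be marginal for $x_{\gamma_2}$, and let $D$ and $G$ belong to that function. For $\gamma>\gamma_2$, the function $h=(\gamma\ddot W)^{-1/2}$ is strictly concave on $[p,1]$ and vanishes at $1$. So $h/t$ increases strictly, and it tends to infinity. Also $h(p)=\sqrt{\gamma_2/\gamma}\,D(p)<1-p$. Thus $h(\tilde p)=1-\tilde p$ for a unique $\tilde p\in(p,1)$. Define

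$$\tilde D=\sqrt{\gamma_2/\gamma}\,D\ \text{ on }[0,p],\qquad \tilde D=h\ \text{ on }[p,\tilde p],\qquad \tilde D=t\ \text{ on }[\tilde p,1].$$

This function is concave at $p$, because minimality of $p$ forces $\dot\ell(p-)\le0$. It is concave at $\tilde p$, because $\dot h(\tilde p)\ge-1$. It therefore comes from a distribution function.

The corresponding $\tilde G$ equals $(\gamma/\gamma_2)G$ on $[0,p]$, is constant on $[p,\tilde p]$, and is convex afterwards. We have thus constructed $x_\gamma$, and its support contains an interval. So $x_n$ eventually has at least three support points, and is SG-I or SG-IV. Lemmas 4 and 6 decide between the two as claimed.

It remains to compare $\gamma_1$ and $\gamma_2$. Suppose $|\kappa|\le\kappa_1$, and take a unit mass at $q_A$ with $\gamma=[(1-q_A)^2\ddot W(q_A)]^{-1}$. Then $h/t$ increases from $1$ on $[q_A,1)$. So this $x$ is stationary and $q_A$ is marginal. Hence

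$$\gamma_1=\gamma_2=[(1-q_A)^2\ddot W(q_A)]^{-1},$$

which is the de Almeida–Thouless value.

Suppose $|\kappa|>\kappa_1$, and that the RS function $x_{\gamma_1}$, with atom at $a$, has a marginal point $p$. Then $p\ge q_W>q_A\ge a$. As in Lemma 3, $\dot F$ takes the signs $+,-,+$ on the part of $(a,p)$ in $[q_-,1)$, and it then vanishes at $p$. So $\psi$ takes the signs $-,+,-$ there. By (12), on $(a,1)\cap[q_-,1)$ the function $\psi$ first increases and then decreases. It therefore stays negative beyond $p$. This gives $\dot F<0$ beyond $p$, contradicting minimality. Hence $\gamma_1<\gamma_2$. ∎

In summary, the four phases found numerically at infinite temperature are the only phases of the exact free energy functional above a universal temperature, and all of them are present there. At large load, full replica symmetry breaking and the threshold $\kappa_1$ persist at every temperature. Our statements concern the optimizers of (3); we have not identified them with the overlap law of the finite system, nor computed $\beta_0$. Two questions remain open here. One is the shape of $x(q)$ in the layer $q>1-\varepsilon$ at low temperature. The other is the choice between SG-I and SG-IV at $\kappa=0$ and $\kappa=\pm\kappa_1$, where $q_W=q_A$ and corrections to the limiting function $H_0$ become decisive.

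---

[1] G. Györgyi and P. Reimann, *Parisi phase in a neuron*, Phys. Rev. Lett. **79**, 2746 (1997); arXiv:cond-mat/9708188.

[2] E. Gardner, J. Phys. A **21**, 257 (1988); E. Gardner and B. Derrida, J. Phys. A **21**, 271 (1988).

[3] M. Bouten, J. Phys. A **27**, 6021 (1994); W. Whyte and D. Sherrington, J. Phys. A **29**, 3063 (1996).

[4] G. Györgyi and P. Reimann, arXiv:cond-mat/0003360; G. Györgyi, arXiv:cond-mat/0010025.

[5] S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi, arXiv:1702.06919.

[6] B. L. Annesi, E. M. Malatesta and F. Zamponi, arXiv:2410.06717.

[7] M. Shcherbina and B. Tirozzi, Commun. Math. Phys. **234**, 383 (2003).

[8] OpenAI, *The free energy of the spherical random perceptron*, preprint (September 24, 2026), github.com/openai/math.

[9] H.-B. Chen and J.-C. Mourrat, *On Hamilton–Jacobi equations and perceptron models*, arXiv:2611.20870.

[10] OpenAI, *Microscopic jamming in the negative spherical perceptron*, preprint (September 24, 2026), github.com/openai/math.

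[11] M. Talagrand, Probab. Theory Relat. Fields **134**, 339 (2006).

[12] A. Jagannath and I. Tobasco, *Bounding the complexity of replica symmetry breaking for spherical spin glasses*, arXiv:1607.02134.

[13] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015); A. Jagannath and I. Tobasco, Proc. Amer. Math. Soc. **144**, 3135 (2016).

[14] A. Auffinger and W.-K. Chen, Probab. Theory Relat. Fields **161**, 817 (2015).

[15] T. Kato, Math. Z. **187**, 471 (1984).
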